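\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,txfonts}

\newcommand{\imp}{\Rightarrow}
\newcommand{\assents}{\strictif}
\newcommand{\sig}{~\mathit{sig}~}
\newcommand{\ent}{\rightarrowtail}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Cost of Mutual Reference between Signed Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies suites of agreements, each conditional on a conjunction of signatures on documents of the suite, in van der Meyden's logic of contract signature. That logic has a binder by which a document can refer to its own text. It is shown that this binder suffices to write every such suite. The least total length of the documents is determined, up to a factor linear in the length of the longest clause, by a count of walks in the graph of cross-references. The lower bound covers all documents that are logically equivalent to the intended ones. For $n$ agreements, each conditional on signature of all the others, the count follows Sylvester's sequence: it is doubly exponential in $n$, and exceeds $10^{26}$ when $n=7$. For every suite, the length is at least doubly exponential in the directed treewidth of the graph. Relaxing the logic's restriction on the placement of variables reduces the $n$-agreement example to polynomial length, but the treewidth bound survives for all suites in which no two agreements share a condition.
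\end{abstract}

\section{Introduction}

Sentences that speak about one another are a familiar part of logic. In arithmetic, the method that makes one sentence refer to itself also makes any finite number of sentences refer to each other \cite{Smu94}. Legal drafting has its own use for such sentences. A transaction is often divided among several agreements, say a sale, a loan and a guarantee, each of which is to take effect only when the others have been signed. On paper, one agreement identifies another by a title and a date. A digital signature, however, attaches to an exact text, and several documents cannot each contain the full text of the others.

Van der Meyden \cite{vdM21} has given a logic that respects this feature of signatures. Its formula $A\sig t$ says that agent $A$ has signed the piece of syntax $t$. Its binder $\tau x.\phi$ lets the variable $x$ stand, inside $\phi$, for the text of the whole formula. He uses the binder to explain signature in counterparts, where the parties sign copies of a single document. For $n$ parties, that document has length linear in $n$.

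We ask what happens when there are several \emph{different} documents. Is reference to ``this contract'' enough to express reference to ``those contracts'', and if so, how long must the contracts be?

The first question has a positive answer, by the classical method of eliminating one unknown at a time \cite{Bek84,BFL15}. Our main result is that, in this logic, the method cannot be substantially improved. We consider suites in which each agreement has its own terms, represented by an atomic proposition, and is conditional on a conjunction of signatures. For every such suite, the best order of elimination gives the shortest possible documents, up to a factor linear in the length of the longest clause. The comparison is with all sentences that have the required meanings, however they are constructed.

The resulting lengths are very large. If each of $n$ agreements is conditional on signature of all the others, the documents need at least $F(n)-1$ symbols in total, where
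$$F(0)=1,\qquad F(n+1)=F(n)^2+F(n),$$
and this is tight up to a factor $O(n)$. The numbers $F(n)+1$ form Sylvester's sequence $2,3,7,43,1807,\ldots$. Storing repeated subterms only once, as one might with hash pointers, removes just one of the two exponentials. For a general suite, the length is at least doubly exponential in the directed treewidth of the graph of cross-references. For clauses of polynomial length, this is tight up to a factor $O(\log n)$ in the top exponent.

The logic avoids paradox by restricting where variables may occur, and one might suspect that this restriction causes the growth. That is only partly so. With a more liberal syntax, still free of vicious recursion, the $n$ agreements above can be written in polynomial length. But the treewidth bound continues to hold whenever no two agreements share a condition.

Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:suites} defines suites and constructs documents for them, and Section~\ref{sec:length} proves the matching lower bound. Section~\ref{sec:width} relates the bound to directed treewidth, and Section~\ref{sec:liberal} treats the liberal syntax. Earlier work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:concl}. The more technical proofs are in an appendix.

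\section{The Logic}\label{sec:logic}

We use the language of \cite[Section 6]{vdM21}. With $x$ ranging over variables, $A$ over agents, $o$ over operator names and $p$ over atomic propositions, terms and formulas are given by
$$\begin{array}{l}
t ::= x \mid A \mid o(t_1,\ldots,t_k)\mid \phi\\
\phi ::= p \mid \neg\phi \mid \phi\land\phi \mid t\ent\phi \mid A\sig t\mid A\assents\phi\mid \tau x.\phi~.
\end{array}$$
Here $t\ent\phi$ is read ``$t$ entails $\phi$'' and $A\assents\phi$ is read ``$A$ assents to $\phi$''. The other Boolean connectives are the usual abbreviations. Note that a variable is a term but not a formula. A \emph{sentence} is a formula without free variables. The \emph{unfolding} of a sentence $\tau x.\phi$ is $\phi[x\mapsto\tau x.\phi]$. The \emph{length} $|t|$ is the number of nodes in the syntax tree of $t$, where ``$A\sig$'', ``$A\assents$'' and ``$\tau x$'' each count as one unary symbol.

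A model has a set of worlds, an interpretation of the propositions at each world, and relations $R_{\mathit{sig}}$, $R_\ent$ and $R_\assents$. The Boolean connectives are classical, and at a world $w$:
\begin{itemize}
\item $A\sig t$ holds if $(w,A,t)\in R_{\mathit{sig}}$;
\item $t\ent\phi$ holds if $\phi$ holds at all $w'$ with $(t,w')\in R_\ent$;
\item $A\assents\phi$ holds if $\phi$ holds at all $w'$ with $(w,A,w')\in R_\assents$;
\item $\tau x.\phi$ holds if its unfolding holds.
\end{itemize}
Models are subject to three constraints. If $(\phi,w)\in R_\ent$, then $\phi$ holds at $w$. If $(w,A,t)\in R_{\mathit{sig}}$ and $(w,A,w')\in R_\assents$, then $(t,w')\in R_\ent$. If $(w,B,t)\in R_{\mathit{sig}}$ and $(w,A,w')\in R_\assents$, then $(w',B,t)\in R_{\mathit{sig}}$. A sentence is \emph{valid} if it holds at all worlds of all such models. The proof system of \cite{vdM21} is sound for this semantics, and its axiom Ax8 equates $\tau x.\phi$ with its unfolding.

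Only very simple models will be needed. An \emph{atom} is a proposition or a sentence $A\sig t$, and a \emph{valuation} is a set $V$ of atoms. We identify $V$ with the one-world model in which exactly the atoms in $V$ hold and $R_\ent$ and $R_\assents$ are empty. The three constraints hold vacuously in this model, and all sentences of the forms $t\ent\phi$ and $A\assents\phi$ are true.

\section{Suites of Agreements}\label{sec:suites}

We specify $n$ agreements by using variables $x_1,\ldots,x_n$ for their texts, which are as yet unknown. A \emph{suite} $\Phi$ is a list of \emph{clauses} $\phi_1,\ldots,\phi_n$ of the form
$$\phi_i~=~(B_1\sig x_{j_1}\land\cdots\land B_r\sig x_{j_r})\imp p_i~,$$
where $p_1,\ldots,p_n$ are distinct propositions. The conjuncts are the \emph{conditions} of the clause. Their number, agents and variables depend on $i$, and no condition is repeated within a clause. If $r=0$, the clause is just $p_i$. We write $m$ for the greatest length of a clause. The \emph{reference graph} $D$ has vertices $1,\ldots,n$ and one edge from $i$ to $j$ for each condition $B\sig x_j$ of $\phi_i$. It may have loops and parallel edges.

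A \emph{solution} is a list of sentences $c_1,\ldots,c_n$, called its \emph{documents}, such that
$$c_i\Leftrightarrow\phi_i[x_1\mapsto c_1,\ldots,x_n\mapsto c_n]$$
is valid for each $i$. Nothing is assumed about the form of the documents. They are necessarily distinct: under a valuation that contains every signature atom, $c_i$ has the truth value of $p_i$. Let $L(\Phi)$ be the least value of $|c_1|+\cdots+|c_n|$ over all solutions.

\begin{example}\label{ex:inter}
In the \emph{interconditional suite} $I_n$, party $A_i$ is to sign document $i$, which takes effect when the other parties have signed theirs:
$$\phi_i=\Big(\bigwedge_{j\neq i}A_j\sig x_j\Big)\imp p_i~.$$
For $n=2$, a solution is
\begin{align*}
c_1&=\tau x_1.\big((A_2\sig \tau x_2.((A_1\sig x_1)\imp p_2))\imp p_1\big),\\
c_2&=\tau x_2.\big((A_1\sig c_1)\imp p_2\big).
\end{align*}
It would not do to obtain the second document from $c_1$ by exchanging the indices. The unfolding of $c_1$ asks for a signature on the text $c_2$, and the mirror image of $c_1$ is a different text.\qed
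\end{example}

To describe the general construction, call a word over a linearly ordered alphabet \emph{ranked} if between any two occurrences of the same letter there is an occurrence of a smaller letter. In a ranked word the least letter of the alphabet occurs at most once, and the words on either side of it are arbitrary ranked words over the other letters. Hence there are exactly $F(k)$ ranked words over $k$ letters, counting the empty word, and the longest has $2^k-1$ letters. For $k\geq1$ we have $F(k)\geq 2^{2^{k-1}}$.

In a digraph with linearly ordered vertices, a walk is \emph{ranked} if its sequence of vertices is ranked. Single vertices count as walks, and walks that use different parallel edges are different. Define $R(D)$ to be the least number of ranked walks in $D$, over all linear orders of its vertices.

\begin{proposition}\label{prop:exist}
For every suite and every linear order on its reference graph, there are sentences $c_1,\ldots,c_n$ with the following properties.
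\begin{enumerate}
\item The unfolding of $c_i$ is identical to $\phi_i[x_1\mapsto c_1,\ldots,x_n\mapsto c_n]$. In particular, the sentences are a solution, by Ax8.
\item If there are $N$ ranked walks from $i$, each with at most $\ell$ vertices, then $|c_i|\leq(m+1)N$ and $|c_i|\leq(m+1)^\ell$.
\item The sentences have at most $(m+1)\,n\,2^n$ distinct subterms.
\end{enumerate}
\end{proposition}

The proof is in the appendix. The document $c_i$ has one binder for each ranked walk from $i$. In Example~\ref{ex:inter}, these walks are $1$ and $12$ for $c_1$, and $2$, $21$ and $212$ for $c_2$.

\section{The Length of a Solution}\label{sec:length}

We now show that every solution has to spell out the ranked walks. The argument takes place in the \emph{closure graph}, whose vertices are the terms without free variables. It has an edge from each $\tau x.\phi$ to its unfolding, and from every other term to each of its immediate subterms. An edge is \emph{Boolean} if its source has the form $\neg\phi$, $\phi\land\psi$ or $\tau x.\phi$.

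Let $t$ be a closed term. Working down from the root of its syntax tree, assign a closed term $\bar u$ to each node $u$ as follows. Take the subterm at $u$, and replace each of its free variables by $\bar v$, where $v$ is the node above $u$ that binds the variable. A walk $t_0,\ldots,t_r$ in the closure graph is \emph{written} if the syntax tree of $t_0$ has a downward path $u_0,\ldots,u_r$ from the root, containing no variable node, with $\bar u_e=t_e$ for all $e$. The next result, proved in the appendix, describes how a walk can fail to be written.

\begin{proposition}\label{prop:written}
Let $t_0$ be a closed term.
\begin{enumerate}
\item Finitely many terms are reachable from $t_0$, there is no infinite walk of Boolean edges from $t_0$, and at most $|t_0|$ walks from $t_0$ are written.
\item If the walk $t_0,\ldots,t_r$ is not written, then there are $a<b$ such that $t_a=t_b$ and $|t_e|>|t_a|$ whenever $a<e<b$.
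\item In part 2, $a$ and $b$ can be chosen so that the edge from $t_{b-1}$ to $t_b$ is not Boolean.
\end{enumerate}
\end{proposition}

The meaning of a document forces certain walks to exist.

\begin{proposition}\label{prop:disagree}
Suppose that valuations $V$ and $V'$ disagree on the truth value of a sentence $c$. Then there is a path of Boolean edges from $c$ to an atom, without repeated vertices, such that $V$ and $V'$ disagree on every sentence of the path.
\end{proposition}

\begin{proof}
The valuations agree on all sentences $t\ent\phi$ and $A\assents\phi$. So a sentence on which they disagree is either an atom or a source of Boolean edges. In the latter case its truth value is determined by those of its successors, and the valuations disagree on one of these. Continue from that successor. By Proposition~\ref{prop:written}(1), the process stops and never repeats a vertex.
\end{proof}

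We can now prove the main result.

\begin{proposition}\label{prop:main}
For every suite $\Phi$ with reference graph $D$,
$$R(D)~\leq~L(\Phi)~\leq~(m+1)\,R(D)~.$$
\end{proposition}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:exist}. For the lower bound, let $c_1,\ldots,c_n$ be any solution. Order the vertices of $D$ by the lengths of their documents, shortest first, breaking ties arbitrarily.

Consider an edge of $D$, arising from a condition $B\sig x_j$ of $\phi_i$. Let $V$ contain every atom except $p_i$, and let $V'$ be $V$ without $B\sig c_j$. Then $c_i$ is false under $V$ and true under $V'$. Every other document $c_h$ is true under both, since $p_h$ is. Proposition~\ref{prop:disagree} therefore gives a path of Boolean edges from $c_i$ to $B\sig c_j$ that meets no document after its first vertex. Extend this path by the edge from $B\sig c_j$ to $c_j$, and call the result the \emph{trace} of the edge of $D$.

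The trace of a walk in $D$ from $i$ is the walk from $c_i$ obtained by concatenating the traces of its edges. It has three properties. The documents on it are exactly those of the vertices visited, in the same sequence. Each of its non-Boolean edges leads to a document. Finally, its non-Boolean edges identify the conditions used, because the documents are distinct. Different walks from $i$ thus have different traces.

We claim that the trace $t_0,\ldots,t_r$ of a ranked walk is written. If it is not, take $a<b$ as in Proposition~\ref{prop:written}(2,3). The edge into $t_b$ is not Boolean, so $t_a=t_b$ is a document $c_j$. Positions $a$ and $b$ then correspond to two visits to $j$. Between these, the ranked walk visits a vertex $h$ smaller than $j$. So $c_h$ occurs strictly between positions $a$ and $b$, and $|c_h|\leq|c_j|$, a contradiction.

By Proposition~\ref{prop:written}(1), $|c_i|$ is at least the number of ranked walks from $i$. Summing over $i$ gives the result.
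\end{proof}

\begin{proposition}\label{prop:inter}
The interconditional suite satisfies
$$F(n)-1~\leq~L(I_n)~\leq~O(n)\cdot F(n)~.$$
Moreover, every solution has a document with at least $2^n-1$ distinct subterms.
\end{proposition}

\begin{proof}
Here $m=O(n)$, and $D$ has one edge from each vertex to each other vertex. Adjacent letters in a ranked word differ, so under any order the ranked walks are exactly the nonempty ranked words. Thus $R(D)=F(n)-1$. One of these walks has $2^n-1$ vertices. The preceding proof shows that its trace is written, so some document has a chain of at least $2^n-1$ properly nested subterms.
\end{proof}

For $n=2,\ldots,6$, the lower bound is
$$5,\qquad 41,\qquad 1805,\qquad 3263441,\qquad 10650056950805,$$
and for $n=7$ it exceeds $10^{26}$. If repeated subterms are stored only once, the least size is $2^n$ up to a polynomial factor, by Propositions~\ref{prop:exist}(3) and~\ref{prop:inter}.

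\section{General Patterns of Reference}\label{sec:width}

An agreement need not mention all the others, so we next ask which reference graphs are expensive. A set $W$ of vertices of a digraph is \emph{$k$-linked} if, after deletion of any fewer than $k$ vertices, some strong component contains more than half of $W$. Let $\lambda(D)\geq 1$ be the greatest $k$ for which $D$ has a $k$-linked set. This number is within a constant factor of one plus the directed treewidth of $D$ \cite{Ree99,JRST01}. Our proofs use only the definition of $\lambda$.

\begin{proposition}\label{prop:linked}
Let $H$ be a finite digraph with linearly ordered vertices, and let $W$ be $k$-linked in $H$, where $k\geq1$. Then there are at least $F(k-1)$ ranked walks from some one vertex of $W$.
\end{proposition}

\begin{proof}
Call a set \emph{large} if it contains more than half of $W$. Any two large sets meet. Let $v$ be the greatest vertex such that the subgraph induced by $\{u: u\geq v\}$ has a large strong component, and let $C$ be that component. By the choice of $v$, no strongly connected subset of $C\setminus\{v\}$ is large.

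An \emph{ear} is a walk that starts and ends in $C$, and whose interior is a nonempty simple path outside $C$. Suppose that a set $Z$, disjoint from $C$, meets every ear. Then $C$ is a strong component of $H-Z$. A large strong component of $H-(Z\cup\{v\})$ would meet $C$ and hence lie in $C\setminus\{v\}$, which is impossible. As $W$ is $k$-linked, $|Z|\geq k-1$. By Menger's theorem, applied with $C$ contracted to a point, there are $k-1$ ears with pairwise disjoint interiors.

Each ear has an interior vertex smaller than $v$, since otherwise it would lie in the strong component $C$. Number the ears $1,\ldots,k-1$ in increasing order of their least vertices, and fix $w\in C\cap W$. Given a ranked word $j_1\ldots j_r$ over these numbers, form a walk from $w$ that traverses ears $j_1,\ldots,j_r$ in turn and then stops. To reach the start of each ear, it uses a simple path within $C$. Different words give different walks.

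These walks are ranked. Two visits to a vertex of $C$ are separated by the interior of an ear, which contains a vertex smaller than every vertex of $C$. Two visits to an interior vertex of ear $j$ belong to different traversals of that ear. Between them lies a traversal of an ear $j'<j$, whose least vertex is smaller than every vertex of ear $j$.
\end{proof}

\begin{proposition}\label{prop:width}
For every suite $\Phi$ with reference graph $D$, and $\lambda=\lambda(D)$,
$$F(\lambda-1)~\leq~L(\Phi)~\leq~n\,(m+1)^{\,n(2n)^{\lambda}}~.$$
\end{proposition}

The lower bound combines Propositions~\ref{prop:main} and~\ref{prop:linked}. The upper bound, proved in the appendix, orders the vertices by repeatedly removing separators.

Thus, when $\lambda\geq2$ and $m$ is polynomial in $n$, the quantity $\log_2\log_2L(\Phi)$ lies between $\lambda-2$ and $O(\lambda\log n)$. Short clauses are no protection. If $D$ is a bounded-degree expander with each edge taken in both directions, then $m=O(1)$ and $\lambda=\Omega(n)$, so $L(\Phi)=2^{2^{\Omega(n)}}$. Some dependence on $n$ in the upper bound is unavoidable: the acyclic graph with an edge from $i$ to $j$ for all $i<j$ has $\lambda=1$ and $R(D)=2^n-1$.

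\section{A More Liberal Syntax}\label{sec:liberal}

The proof of Proposition~\ref{prop:main} uses the fact that a variable is not a formula. This restriction excludes the Liar $\tau x.\neg x$, but it also excludes harmless expressions such as $\tau x.(A\sig(x\land p))$.

Define the \emph{liberal syntax} by allowing variables as formulas, subject to one requirement. In every subterm $\tau x.\phi$, each free occurrence of $x$ in $\phi$ must lie within the term $t$ of some subformula $A\sig t$ or $t\ent\psi$ of $\phi$. Every term of the original syntax qualifies, and the requirement is preserved by unfolding. The semantic clauses are unchanged. They never evaluate such a term $t$, so evaluation of a sentence descends its syntax tree without reaching a variable, and is well founded.

Parts 1 and 2 of Proposition~\ref{prop:written} hold in the liberal syntax, as the appendix shows, and hence so does Proposition~\ref{prop:disagree}. Part 3 fails, and this can make a great difference.

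\begin{example}\label{ex:short}
For $n\geq2$, the suite $I_n$ has a liberal solution with documents of length $O(n^5)$. The idea is that ``all parties other than $A_i$ have signed'' means ``either all have signed, or at most one has not and $A_i$ has not''. The assertions ``all have signed'' and ``at most one has not'' can be shared by all the documents. We use variables $y$ and $z$ for them, and put
\begin{align*}
E_i&=\tau x_i.\big((y\lor(z\land\neg(A_i\sig x_i)))\imp p_i\big),\\
\alpha&=\bigwedge_j A_j\sig E_j,\qquad\qquad
\beta=\bigvee_i\bigwedge_{j\neq i}A_j\sig E_j,\\
d&=\tau y.(\alpha[z\mapsto\tau z.\beta]),\qquad d'=\tau z.(\beta[y\mapsto d]),\\
c_i&=E_i[y\mapsto d,z\mapsto d'].
\end{align*}
The sentence $d$ unfolds to $\bigwedge_jA_j\sig c_j$, and $d'$ unfolds to $\bigvee_i\bigwedge_{j\neq i}A_j\sig c_j$. The document $c_i$ unfolds to $(d\lor(d'\land\neg(A_i\sig c_i)))\imp p_i$, so it has the required meaning. The lengths of $\alpha$, $\beta$, $d$ and $d'$ are $O(n)$, $O(n^2)$, $O(n^3)$ and $O(n^5)$, respectively.\qed
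\end{example}

This saving is possible because the clauses of $I_n$ have so many conditions in common. A sentence has only one truth value under a valuation, so a few shared sentences cannot report on many independent conditions. The following proof turns that observation into a lower bound.

\begin{proposition}\label{prop:liberal}
Let $\Phi$ be a suite with reference graph $D$, in which no condition occurs in two different clauses. Then every solution of $\Phi$ in the liberal syntax has a document of length at least $F(\lambda(D)-1)$.
\end{proposition}

\begin{proof}
Let $c_1,\ldots,c_n$ be a solution, and let $H$ be the finite part of the closure graph reachable from the documents. We first prove the following claim.
\begin{quote}
For every set $Z$ of vertices of $H$, there is a set $S$ of vertices of $D$ with $|S|\leq|Z|$, such that the documents of each strong component of $D-S$ lie in a single strong component of $H-Z$.
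\end{quote}
Give the strong components of $H-Z$ distinct numbers, in such a way that the number never decreases along an edge. Write $\rho(t)$ for the number of the component containing $t$. Let $S_0=\{i: c_i\in Z\}$. Let $S_1$ consist of those $i\notin S_0$ that have an edge in $D$ to some $j\notin S_0$ with $\rho(c_j)<\rho(c_i)$. Put $S=S_0\cup S_1$. The function $i\mapsto\rho(c_i)$ never decreases along an edge of $D-S$, so it is constant on each strong component. It remains to show that $|S_1|\leq|Z|-|S_0|$.

For each $i\in S_1$, choose an edge witnessing its membership, with target $j(i)$ and condition $B_i\sig x_{j(i)}$. Write $a_i$ for the atom $B_i\sig c_{j(i)}$. The documents are distinct and no condition is shared. Hence $a_i$ arises from a condition of $\phi_i$ and from no condition of any other clause.

For $J\subseteq S_1$, let the valuation $V_J$ contain no propositions, and every signature atom except the $a_i$ with $i\in J$. Then $c_i$ is true under $V_J$ exactly when $i\in J$. In particular, the $|S_0|$ documents in $Z$ are false under every $V_J$. If $|S_1|>|Z|-|S_0|$, then by counting there are $J\neq J'$ such that $V_J$ and $V_{J'}$ agree on every sentence in $Z$.

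Choose $i$ in the symmetric difference of $J$ and $J'$ with $\rho(c_{j(i)})$ as large as possible. The two valuations disagree on $c_i$. By Proposition~\ref{prop:disagree}, there is a path from $c_i$ to an atom $a_h$, with $h$ also in the symmetric difference. The valuations disagree on every sentence of this path, so it avoids $Z$. One more edge leads to $c_{j(h)}\notin Z$. Therefore
$$\rho(c_{j(h)})\geq\rho(c_i)>\rho(c_{j(i)}),$$
contrary to the choice of $i$. This proves the claim.

It follows that if $W$ is $k$-linked in $D$, then $\{c_i: i\in W\}$ is $k$-linked in $H$. Take $k=\lambda(D)$, and order $H$ by length, shortest first, breaking ties arbitrarily. By Proposition~\ref{prop:linked}, there are at least $F(k-1)$ ranked walks in $H$ from some document $c_i$. They are all written, by Proposition~\ref{prop:written}(2). Hence $|c_i|\geq F(k-1)$.
\end{proof}

Every digraph is the reference graph of such a suite, since different clauses may name different signers. So both bounds of Proposition~\ref{prop:width} apply to these suites in the liberal syntax as well.

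\begin{example}
Suppose that agreement $i$ is to take effect once its own party has signed all the other documents:
$$\phi_i=\Big(\bigwedge_{j\neq i}A_i\sig x_j\Big)\imp p_i~.$$
This differs from $I_n$ only in the subscript of the signer. No condition is shared, and the set of all vertices is $\lceil n/2\rceil$-linked. Every solution, even in the liberal syntax, has a document of length at least $F(\lceil n/2\rceil-1)$.\qed
\end{example}

\section{Related Work}\label{sec:related}

The logic, its semantics and the self-referential treatment of counterparts are due to van der Meyden \cite{vdM21}. That paper also gives a chain of offers in which each document quotes signatures on the later ones. It does not consider distinct documents that refer to one another in a cycle, or lower bounds on length.

The construction in Proposition~\ref{prop:exist} is not new. It is Beki\'c's elimination of simultaneous recursion \cite{Bek84}, in essentially the form given for the modal $\mu$-calculus by Bruse, Friedmann and Lange \cite[Theorem 3.6]{BFL15}, who bound the number of subformulas by a single exponential. We have verified that it solves the equations up to identity of texts, as signatures require.

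The closest work on size is also on the $\mu$-calculus. The closure of a formula can be exponentially smaller than its set of subformulas, a result of \cite{BFL15} developed further by Kupke, Marti and Venema \cite{KMV20}. That separation compares two measures of a given formula. Our lower bounds are doubly exponential, apply to every logically equivalent choice of documents, and in the original syntax are nearly exact for each reference graph. They depend on the syntactic reading of $A\sig t$, and we claim no corresponding bounds for the $\mu$-calculus. The observation behind Proposition~\ref{prop:written}(2), that a recurring fixed point formula is contained in the formulas it generates, is standard there; see, e.g., \cite{ALM24}. In type theory, Rossberg \cite{Ros23} discusses the related inefficiency of standard iso-recursive types for mutual recursion.

Lower bounds for converting a graph into an expression go back to Ehrenfeucht and Zeiger \cite{EZ76}. Gruber and Holzer \cite{GH08} derive such bounds for regular expressions from measures of digraph connectivity. The growth in that setting is singly exponential. Linked sets and directed treewidth are from \cite{Ree99,JRST01}. The counting step in Proposition~\ref{prop:liberal} adapts the acyclic subgraph bound for index coding \cite{BBJK11}.

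\section{Conclusion}\label{sec:concl}

A binder for ``this contract'' can express every suite of agreements, but the documents may have to be far too long to sign. Relaxing the restriction on variables helps for some suites and not for others. These conclusions concern documents with exactly the specified meanings. They do not apply to parties who are willing to change the transaction, for example by all assenting to one combined contract.

The results give a reason to include a simultaneous binder in a contract language. Let $\tau_i(x_1,\ldots,x_n).(\phi_1,\ldots,\phi_n)$ unfold to $\phi_i$, with each $x_j$ replaced by the corresponding expression beginning with $\tau_j$. Every suite then has a solution whose documents have length at most $nm+1$. By Propositions~\ref{prop:inter} and~\ref{prop:liberal}, this can be a doubly exponential saving over either syntax with a unary binder.

Two questions remain open. We have not determined the complexity of computing $R(D)$. We also have no counterpart of Proposition~\ref{prop:main} for the liberal syntax, where Example~\ref{ex:short} shows that the answer must depend on the signers as well as on the graph.

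\appendix
\section*{Appendix}

We supply the three remaining proofs.

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Renumber the vertices so that the order is $1<\cdots<n$. For $S\subseteq\{1,\ldots,n\}$ and $i\notin S$, write $S^i=\{k\in S:k<i\}\cup\{i\}$. Define
$$T(i,S)=\begin{cases}
x_i&\text{if } i\in S,\\
\tau x_i.\big(\phi_i[x_1\mapsto T(1,S^i),\ldots,x_n\mapsto T(n,S^i)]\big)&\text{otherwise,}
\end{cases}$$
where the substitution is simultaneous. The weight $\sum_{k\in S}2^{n-k}$ is less than $2^n$ and strictly increases from $S$ to $S^i$, so the recursion terminates. By induction, the free variables of $T(i,S)$ are among the $x_k$ with $k\in S$. Hence $c_i=T(i,\emptyset)$ is a sentence.

We claim that if $j=\min S$, then for all $k$,
$$T(k,S)[x_j\mapsto c_j]=T(k,S\setminus\{j\}).$$
The proof is by downward induction on the weight of $S$, with four cases.
\begin{itemize}
\item If $k=j$, both sides are $c_j$, since $(S\setminus\{j\})^j=\{j\}$.
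\item If $k\in S\setminus\{j\}$, both sides are $x_k$.
\item If $k<j$, then $S^k=(S\setminus\{j\})^k=\{k\}$, and both sides are the sentence $c_k$.
\item If $k>j$ and $k\notin S$, the substitution passes under $\tau x_k$ to the terms $T(h,S^k)$. Since $\min S^k=j$ and $S^k\setminus\{j\}=(S\setminus\{j\})^k$, the inductive hypothesis gives the result.
\end{itemize}
Taking $S=\{j\}$ shows that the unfolding of $c_j$ is $\phi_j[x_1\mapsto c_1,\ldots,x_n\mapsto c_n]$. This proves part 1.

For part 2, follow a chain of nested binders from the root of $c_i$. Each step selects an occurrence of a variable in the current clause, that is, an edge of $D$. After visiting $i_1,\ldots,i_r$, the current set $S$ consists of the letters that have an occurrence in this word with no smaller letter after it. An edge to $k$ leads to a new binder exactly when $k\notin S$, which is exactly when the extended walk is ranked. So the binders of $c_i$ correspond bijectively to the ranked walks from $i$.

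Each binder accounts for itself and at most $m$ nodes of its clause, giving $|c_i|\leq(m+1)N$. The binders are nested at most $\ell$ deep. If $b_r$ is the greatest length of a term $T(k,S)$ with binders nested at most $r$ deep, then $b_0=1$ and $b_{r+1}\leq1+mb_r\leq(m+1)b_r$. Thus $|c_i|\leq(m+1)^\ell$.

For part 3, there are at most $n2^n$ terms $T(i,S)$. Each contributes itself and at most $m$ further subterms, one for each node of its clause.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:written}]
We prove parts 1 and 2 for the liberal syntax, which includes the original one. If $u$ is a non-variable node of $t_0$, the successors of $\bar u$ in the closure graph are exactly the terms $\overline{u'}$ for the children $u'$ of $u$. When $u$ is not a binder, this holds because substitution commutes with the symbol at $u$. When $u$ is a binder $\tau x$, unfolding $\bar u$ adds the replacement of $x$ by $\bar u$ to the replacements already made, and this is the definition of $\overline{u'}$.

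A variable node is assigned the same term as its binder. So every term reachable from $t_0$ is $\bar u$ for some non-variable node $u$, and there are finitely many such terms.

Any walk $t_0,t_1,\ldots$ can be followed down the tree, along nodes $u_0,u_1,\ldots$ with $\bar u_e=t_e$, until it ends or a variable node is reached. A walk of Boolean edges passes only through the symbols $\neg$, $\land$ and $\tau$. It cannot reach a variable, because a symbol $\mathit{sig}$ or $\ent$ lies between every variable and its binder. Such a walk is therefore finite. A written walk is determined by the last node of a path that witnesses it, so there are at most $|t_0|$ written walks. This proves part 1.

If a walk is not written, following it reaches a variable node $u_b$. The binder of that variable is $u_a$ for some $a<b$, so $t_b=t_a$. For $a<e<b$, the variable is free in the subterm at $u_e$, and that subterm is not itself a variable. Hence $t_e$ contains $t_a$ as a proper subterm, and $|t_e|>|t_a|$. This proves part 2.

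In the original syntax, the children of $\neg$, $\land$ and $\tau$ are formulas, and so are not variables. The node $u_{b-1}$ therefore carries none of these symbols, which proves part 3.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:width}]
We show by induction on $|X|$ that every nonempty set $X$ of vertices has an order under which each ranked walk in the induced subgraph $D[X]$ has at most $|X|(2|X|)^\lambda$ vertices. The bound then follows from Proposition~\ref{prop:exist}(2), with $X$ the set of all vertices.

The set $X$ is not $(\lambda+1)$-linked in $D$. So there is $S\subseteq X$, of size $s\leq\lambda$, such that every strong component $Y$ of $D[X\setminus S]$ has $|Y|\leq|X|/2$. Place the vertices of $S$ first, and order each $Y$ by the inductive hypothesis.

Consider a ranked walk in $D[X]$. Since the vertices of $S$ are the smallest, its visits to $S$ form a ranked word, so there are at most $2^s-1$ of them. They divide the remainder of the walk into at most $2^s$ pieces. Each piece meets each $Y$ in at most one interval, and that interval is a ranked walk in $D[Y]$. A piece therefore has at most
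$$\sum_Y|Y|(2|Y|)^\lambda\leq(|X|-s)\,|X|^\lambda$$
vertices. The whole walk has at most
$$2^s-1+2^s(|X|-s)\,|X|^\lambda~\leq~2^s|X|^{\lambda+1}~\leq~|X|(2|X|)^\lambda$$
vertices, as required.
\end{proof}

\end{document}
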